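\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}

\title{The Revenue of Commission-Based Ranking:\\ Mixed Equilibria of the Generalized
First-Price Auction under Complete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a platform that ranks sellers by the commissions they offer and collects the offered
commission on each sale. This is the generalized first-price position auction. Under complete
information it typically has no pure Nash equilibrium, and best responses cycle. We ask how much
the platform earns in its mixed equilibria.

Our main result holds for any number of sellers, any values and any non-increasing position
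weights: every mixed Nash equilibrium raises at least $3/8$ of the Vickrey--Clarke--Groves (VCG)
revenue. It also raises at least half of the VCG revenue less a quarter of the largest single VCG
payment. The factor one half is optimal, even when every single payment is negligible. Some
correction term is necessary, since three sellers can bring the ratio below $0.46$. In the other
direction, if no seller bids above its value, every seller earns at least its VCG payoff and the
platform earns at most the VCG revenue. The same revenue bounds hold for all-pay contests with
linear costs and arbitrary prizes.

Finally, we solve the unified seller game of Walunj, Kavitha, Nair and Agarwal, in which the
weights are geometric. With distinct values, at least two positions and no overbidding, the
equilibrium strategies of the displayed sellers are unique, and we describe them explicitly.
\end{abstract}

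\section{Introduction}

Online marketplaces often let sellers buy visibility. Each seller offers a commission, and the
platform shows the most lucrative items first. Walunj, Kavitha, Nair and Agarwal \cite{WKNA} derive
such a game from the platform's ranking and pricing problem under a cascade model of customer
behaviour \cite{KM}. They observe that equal sellers who outnumber the positions compete away their
margins, while unequal sellers keep revising their offers. They describe the latter outcome by a
set of commission profiles, an equilibrium cycle. They also warn that it may cost the platform a
significant part of its revenue, since commissions repeatedly fall to the level that just excludes
the best undisplayed seller.

A set of profiles does not say how often each commission is offered, so it cannot say how large
this loss is. The concern is an old one. The commission game is a generalized first-price (GFP)
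auction, the format of early sponsored search, where bidding cycles were blamed for lost revenue
\cite{EO,EOS}. The classical solution concept that does assign probabilities to commissions is the
mixed Nash equilibrium. With general position weights, however, no formula for these equilibria is
available.

This paper bounds the revenue of all mixed equilibria without computing them. The benchmark is the
VCG revenue $R^*$, which is also the revenue of the generalized second-price auction in its lowest
envy-free equilibrium \cite{EOS,Varian}. Throughout, the sellers know each other's values. The
contributions are as follows.
\begin{itemize}
\item \textit{A revenue guarantee for all position weights}: every equilibrium raises at least
$\max\{\frac38R^*,\ \frac12R^*-\frac14P_1\}$, where $P_1$ is the largest VCG payment
(Theorem~\ref{thm:lower}). No symmetry of the sellers or regularity of the weights is needed.
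\item \textit{Comparison from above}: in every equilibrium without overbidding, each seller does at
least as well as under VCG, and the platform bears at least the whole cost of misranking
(Theorem~\ref{thm:upper}).
\item \textit{Tightness}: when single payments are negligible, the worst-case ratio to VCG is
exactly $1/2$. In general it lies between $3/8$ and $62/135<0.46$ (Theorem~\ref{thm:tight}).
\item \textit{Solution of the unified seller game}: for distinct values, at least two positions and
no overbidding, the displayed sellers in the game of \cite{WKNA} have unique equilibrium strategies
(Theorem~\ref{thm:cascade}). The worst-case relative revenue loss is $(1+o(1))\,q\ln(1/q)$ as the
probability $q$ of moving on to the next item tends to zero (Corollary~\ref{cor:smallq}).
\end{itemize}

\subsection*{Literature review}
Work on the GFP auction has mostly considered settings in which pure equilibria exist. With
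independent and identically distributed private values, the equilibrium is unique and revenue
equivalence applies \cite{CH}. With asymmetric private values, revenue guarantees are known under
reserve prices or sufficient competition \cite{HHT}. Pure equilibria can also be restored by richer
bids \cite{DFP} or by random quality scores \cite{OS}. For a single position and complete
information, Nash and correlated equilibria raise at least the second value; see \cite{FLN}. A
two-seller commission game with a unique mixed equilibrium appears in \cite{BJS}. We know of no
earlier constant-factor comparison with VCG for mixed equilibria of the complete-information GFP
auction with arbitrary weights.

Two earlier bounds are closest to Theorem~\ref{thm:lower}. Lucier, Paes Leme and Tardos \cite{LPT}
show that pure equilibria of the generalized \emph{second}-price auction raise at least half of the
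VCG revenue once one payment is excluded. Christodoulou, Sgouritsa and Tang \cite{CST} show that
mixed equilibria of the \emph{single-prize} all-pay auction, which were characterized in
\cite{BKV}, raise at least half of the second value, and that this is tight.

Our other results draw on contest theory. Bulow and Levin \cite{BL} study salary competition that
amounts to an all-pay contest, and show that profits exceed their competitive levels. The proof of
Theorem~\ref{thm:upper} adapts their idea of letting a stronger player copy a weaker player's
highest offer. The top-down description in Theorem~\ref{thm:cascade} follows the pattern of their
algorithm. Xiao \cite{Xiao} proves uniqueness for all-pay contests with geometric or quadratic
prizes. In those contests the cost of a bid does not depend on the prize won, whereas here it does.

Section~\ref{sec:model} presents the model. Section~\ref{sec:revenue} gives the revenue bounds and
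Section~\ref{sec:tight} examines their tightness. Section~\ref{sec:cascade} solves the unified
seller game, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Problem description}\label{sec:model}

\subsection{Platform-seller interaction}
The sellers are $\I=\{1,\dots,N\}$, with $N\ge2$. Their values per sale are
$v_1\ge\dots\ge v_N>0$. Position $k$ yields $\theta_k$ expected sales, where
$\theta_1\ge\dots\ge\theta_N\ge0$ and $\theta_1>0$. The menu size $M$ is the number of positive
weights. Put $v_{N+1}=\theta_{N+1}=0$ and $d_k=\theta_k-\theta_{k+1}$.

The sellers simultaneously bid commissions $b_i\ge0$ per sale. The platform ranks them by
decreasing bid and breaks ties uniformly at random. Seller $i$ in position $k$ obtains
$(v_i-b_i)\theta_k$ and pays $b_i\theta_k$. An \emph{equilibrium} is a mixed Nash equilibrium, given
by independent random bids $B_1,\dots,B_N$. It is \emph{without overbidding} if $B_i\le v_i$ almost
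surely for all $i$. We write $u_i$ for the expected payoff of seller $i$ and $R$ for the expected
total payment.

\subsection{The unified seller game}\label{sec:unified}
In the unified seller game of \cite[Section 6]{WKNA}, item $i$ has price $1/\alpha_i$ and production
cost $c_i$. Its seller offers a fraction $\delta_i\in[0,1]$ of the price, and the platform ranks by
$\delta_i/\alpha_i$. A customer buys an inspected item with probability $1/e$, and otherwise
continues with probability $\gamma$. This is our model with
\[
b_i=\frac{\delta_i}{\alpha_i},\qquad v_i=\frac1{\alpha_i}-c_i,\qquad
\theta_k=\frac{q^{k-1}}{e}\ \ (k\le M),\qquad q=\gamma(1-e^{-1}).
\]
The cap $\delta_i\le1$ removes only bids above the value, which are never profitable deviations. In
\cite{WKNA} this game is exact when sellers set the prices, and it is a small-$\gamma$ approximation
when the platform sets them. Our results concern the unified game itself.

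\subsection{Benchmark and existence}
The VCG mechanism gives position $i$ to seller $i$. Its payments, payoffs and revenue are
\[
P_i=\sum_{k\ge i}d_kv_{k+1},\qquad u_i^*=\sum_{k\ge i}(v_k-v_{k+1})\theta_k,\qquad
R^*=\sum_iP_i=\sum_{k=1}^{N-1}k\,d_kv_{k+1}.
\]
Equilibria exist whenever there is no tie in values at the end of the menu (proof in
Appendix~\ref{app:model}).

\begin{lemma}[{\bf Existence}]\label{lem:exist}
If $v_M>v_{M+1}$, there is an equilibrium without overbidding.
\end{lemma}

\section{Platform revenue at equilibrium}\label{sec:revenue}

We now state the main result. The proofs for this section are in Appendix~\ref{app:revenue}.

\begin{theorem}[{\bf Revenue guarantee}]\label{thm:lower}
In every equilibrium,
\begin{equation}\label{eq:main}
R\ \ge\ \sum_{k=1}^{N-1}\rho_k\,d_kv_{k+1},\qquad\text{where }\ \rho_1=\frac25\ \text{ and }\
\rho_k=\frac{2k-1}{4}\ \text{ for }k\ge2.
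\end{equation}
In particular, $R\ge\frac38R^*$ and $R\ge\frac12R^*-\frac14P_1$.
\end{theorem}

To see the idea, regard the menu as a stack of layers, where layer $k$ awards $d_k$ sales to each of
the $k$ highest bidders. VCG charges $kd_kv_{k+1}$ for this layer. One of the $k+1$ strongest
sellers always misses the layer, and its threat to bid more should keep commissions high. The
difficulty is that the identity of this seller is random, and that a single bid competes for all
layers at once.

We therefore weight each seller's incentive constraint at a given bid level by the probability that
it is \emph{the strongest seller below that level}. These weights do not depend on $k$. They
correspond to deviations that raise a bid to a random floor, so they need no information about atoms
or supports. (Deviations to a fixed floor are used for a single item in \cite{FLN}.) An exchange
argument between two independent samples of the bids then shows that about half of the VCG charge
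for each layer is recovered.

\begin{theorem}[{\bf Sellers gain relative to VCG}]\label{thm:upper}
In every equilibrium without overbidding, $u_i\ge u_i^*$ for all $i$. Hence $R\le R^*-\Delta$, where
$\Delta\ge0$ is the difference between $\sum_iv_i\theta_i$ and the expected total value of the
equilibrium ranking.
\end{theorem}

Both arguments carry over to the \emph{all-pay contest}, in which player $i$ in position $k$ obtains
$v_i\theta_k-b_i$ and $R$ is the expected sum of all bids.

\begin{corollary}[{\bf All-pay contests}]\label{cor:allpay}
Every equilibrium of the all-pay contest satisfies \eqref{eq:main} and $R\le R^*$.
\end{corollary}

\section{Tightness of the revenue bounds}\label{sec:tight}

The next result is proved by explicit constructions in Appendix~\ref{app:tight}.

\begin{theorem}\label{thm:tight}
Each of the following occurs in equilibria without overbidding.
\begin{enumerate}[(i)]
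\item There is a game with $R=R^*>0$.
\item There is a sequence of games with $R/R^*\to1/2$ and $P_1/R^*\to0$.
\item There is a sequence of three-seller games with $R/R^*\to62/135$.
\end{enumerate}
\end{theorem}

By part (ii), no inequality $R\ge cR^*-CP_1$ with $c>1/2$ holds for all games, whatever the constant
$C$. Together with Theorem~\ref{thm:lower}, this identifies $1/2$ as the exact worst-case ratio in
the limit where no seller accounts for a noticeable share of VCG revenue. Part (iii) shows that the
unqualified bound $R\ge R^*/2$ is false.

\section{Unified seller game: the mixed equilibrium}\label{sec:cascade}

We return to the game of Section~\ref{sec:unified} and drop the common factor $1/e$. In this section,
\begin{equation}\label{eq:casc}
\theta_k=q^{k-1}\ \ (k\le M),\qquad 0<q<1,\qquad 2\le M\le N,\qquad v_1>\dots>v_N .
\end{equation}
Let $r=v_{M+1}$. Put $w_i(b)=1/(v_i-b)$ for $b<v_i$, and $w_i(b)=\infty$ otherwise. For $1\le a<M$
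and $b<v_{a+1}$, let $\sigma_a(b)$ be the positive solution of
\begin{equation}\label{eq:sigma}
\sum_{i=a}^M\big(\sigma-w_i(b)\big)^+=\sigma .
\end{equation}
Dividing by $\sigma$ shows that this solution exists and is unique, that
$\sigma_a>w_{a+1}>w_a$, and that $\sigma_{a+1}>\sigma_a$ where both are defined. The proofs for this
section are in Appendix~\ref{app:cascade}.

\begin{theorem}[{\bf Unequal sellers, uniqueness}]\label{thm:cascade}
Assume \eqref{eq:casc}. Equilibria without overbidding exist, and sellers $1,\dots,M$ use the same
strategies in all of them. There are thresholds
$\ell_0>\ell_1>\dots>\ell_{M-1}=\ell_M=r$ such that seller $i\le M$ randomizes over an interval with
lower end $\ell_i$, and
\begin{equation}\label{eq:cdf}
q+(1-q)\,\prob(B_i\le b)=\exp\Big(-\int_b^{\ell_0}\big(\sigma(z)-w_i(z)\big)^+dz\Big)
\qquad(\ell_i\le b\le\ell_0),
\end{equation}
where $\sigma=\sigma_a$ on $(\ell_a,\ell_{a-1})$. Among these sellers only seller $M$ can have an
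atom, and only at $r$.
\end{theorem}

The thresholds are determined from the top. Given $\ell_0$, each $\ell_i$ with $i<M$ is the point at
which the right side of \eqref{eq:cdf} falls to $q$. The condition $\ell_{M-1}=r$ then fixes
$\ell_0$. Thus only the two weakest displayed sellers ever come down to the threat level $r$. Each
stronger seller stays above its own, higher, floor.

\begin{corollary}[{\bf Low exploration}]\label{cor:smallq}
Under \eqref{eq:casc}, equilibria without overbidding have $R<R^*$. For fixed $q$, the infimum of
$R/R^*$ over these games and equilibria lies between $\kappa(q)$ and $\kappa(q)/(1-q)^2$, where
$\kappa(q)=1-q+q\ln q$. It therefore equals $1-(1+o(1))\,q\ln(1/q)$ as $q\to0$.
\end{corollary}

For example, at $\gamma=0.1$ the worst-case ratio is between $0.76$ and $0.87$.

\section{Conclusions}\label{sec:concl}
Under complete information and without overbidding, ranking by commissions earns between $3/8$ of
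the VCG revenue and all of it, in every mixed equilibrium and for all position weights. When single
payments are negligible, the exact guarantee is one half. For geometric weights and distinct values,
the displayed sellers' strategies are unique, so the loss can be computed in each instance. We have
not determined the exact worst-case ratio over all games, which lies in $[3/8,\,62/135]$. We have
also not treated the exact game in which the platform adjusts prices to commissions.

\appendix

\section{Proofs related to Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
We use the theorem of Simon and Zame \cite{SZ}. It states that if finitely many players have compact
metric strategy spaces, then every bounded upper hemicontinuous payoff correspondence with nonempty
compact convex values has a measurable selection that admits a mixed equilibrium.

Apply it to sellers $1,\dots,M$ bidding in $[r,v_1]$, where $r=v_{M+1}$, allowing all lotteries over
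rankings consistent with the bids. In the resulting equilibrium $u_i\ge(v_i-r)\theta_M>0$, so
$B_i<v_i$ almost surely. For $b<v_i$, the payoff from bidding $b$ and winning all ties is a limit of
payoffs from slightly higher bids, so it is at most $u_i$. Hence, almost surely, every seller gets
the payoff it would get by winning all ties. This is possible only if the weights are constant over
each block of tied positions. Uniform tie-breaking therefore leaves the equilibrium payoffs
unchanged, and creates no profitable deviation. This settles the case $N=M$, where $r=0$.

If $N>M$, choose $0<\varepsilon<\min\{r,v_M-r\}$. Let seller $M+1$ bid uniformly on
$(r-\varepsilon,r)$, and let any remaining sellers bid $0$. None of these sellers can obtain a
positive payoff. A seller $i\le M$ who bids $r-z$ with $z>0$ obtains
$(v_i-r+z)(1-z/\varepsilon)^+\theta_M\le(v_i-r)\theta_M\le u_i$.
\end{proof}

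\section{Proofs related to Section~\ref{sec:revenue}}\label{app:revenue}

\subsection{Removing ties}\label{app:ties}
Fix an equilibrium. Realize the tie-breaking by independent uniform variables $\xi_i\in[0,1]$, with
the larger one winning. Define
\[
\Psi(b)=\frac1N\sum_i\prob(B_i\le b),\qquad \beta(t)=\inf\{b:\Psi(b)\ge t\},\qquad
\tau_i=\Psi(B_i-)+\xi_i\big(\Psi(B_i)-\Psi(B_i-)\big).
\]
For $t\in(0,1)$ we have $\beta(t)\le b$ if and only if $t\le\Psi(b)$. By the randomized probability
integral transform, $B_i=\beta(\tau_i)$ almost surely, and the average of the laws of the $\tau_i$
is uniform on $[0,1]$. Thus $F_i(t)=\prob(\tau_i\le t)$ is Lipschitz, with $F_i(0)=0$ and
$F_i(1)=1$. The $\tau_i$ are independent, and the platform almost surely ranks by decreasing
$\tau_i$.

Let $S=S(t)=\{i:\tau_i>t\}$. It contains each $i$ independently with probability $p_i=1-F_i$. Put
\[
\lambda=\sum_ip_i,\qquad m_k=\E\min\{|S|,k\},\qquad y_{k,i}=\prob(|S\setminus\{i\}|\le k-1),\qquad
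x_i=\sum_{k=1}^Nd_ky_{k,i}.
\]
All these are Lipschitz functions of $t$, and $y_{k,i}$ is non-decreasing. The quantity $x_i(t)$ is
the expected weight of seller $i$ given $\tau_i=t$, so $u_i=\int(v_i-\beta)x_i\,dF_i$. A bid just
above $\beta(t)$ beats every rival outside $S(t)$, and $u_i\ge0$. Therefore
\begin{equation}\label{eq:br}
(v_i-\beta(t))^+x_i(t)\le u_i\quad\text{for all }t\in(0,1),\quad
\text{with equality $F_i$-almost everywhere.}
\end{equation}
The revenue is the sum over $k$ of $d_k$ times the total of the $k$ highest bids, so
\begin{equation}\label{eq:rev}
R=\sum_{k=1}^Nd_k\int_0^\infty m_k(\Psi(b))\,db .
\end{equation}

\subsection{The incentive constraints}

\begin{lemma}\label{lem:dev}
Let $g=F_ih$, where $h$ is Lipschitz and non-increasing on $[0,1]$ with $h(1)=0$. Then
\[
\int_0^{v_i}(gx_i)(\Psi(b))\,db\ \ge\ \int_0^{v_i}\int_0^{\Psi(b)}g\,x_i'\,dt\,db .
\]
\end{lemma}

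\begin{proof}
Let $s=u_i-(v_i-\beta)^+x_i$. By \eqref{eq:br}, $s\ge0$ and $sF_i'=0$ almost everywhere. Since
$g(0)=g(1)=0$,
\[
\int_0^1(v_i-\beta)^+x_i\,g'\,dt=-\int_0^1s\,g'\,dt=-\int_0^1sF_ih'\,dt\ge0 .
\]
Writing $(v_i-\beta(t))^+=\int_0^{v_i}\mathbf 1\{t\le\Psi(b)\}\,db$, the left side becomes
$\int_0^{v_i}\int_0^{\Psi(b)}x_ig'\,dt\,db$. Now integrate by parts in $t$.
\end{proof}

\subsection{Inequalities for a random set}\label{app:set}
In this subsection $p\in[0,1]^N$ is arbitrary, $F_i=1-p_i$, and $\partial_j=\partial/\partial p_j$.
We fix $k$ and write $m,y_i$ for $m_k,y_{k,i}$. For a vector $z$, write $z(S)=\sum_{i\in S}z_i$. The
notation $\E[X;A]$ means $\E[X\mathbf 1_A]$. For $i\ne j$, let
$a_{ij}=\prob(|S\setminus\{i,j\}|=k-1)$. Conditioning on single coordinates gives
\begin{equation}\label{eq:basic}
\partial_jm=y_j,\qquad \partial_jy_j=0,\qquad \partial_jy_i=-a_{ij},\qquad
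y_j-y_i=(p_j-p_i)a_{ij}.
\end{equation}

\begin{lemma}\label{lem:slack}
Let $1\le k\le N$, and let $z\ge0$ satisfy $z(\I)\le1$. Then
\begin{align}
m-\lambda\sum_iz_iy_i\ \ge\ &\E\big[p(S)(1-z(S));\,|S|=k\big]+k\,\prob(|S|\ge k+2)\nonumber\\
&+\E\Big[k(1-z(S))+\sum_{i\in S}z_i\,(p(S)-p_i);\,|S|=k+1\Big].\label{eq:slack}
\end{align}
All the integrands are non-negative. In particular, $\lambda y_i\le m$ for every $i$.
\end{lemma}

\begin{proof}
For $i\notin A$ we have $p_i\,\prob(S=A)=F_i\,\prob(S=A\cup\{i\})$. Splitting
$\lambda=p(S)+p(\I\setminus S)$, we obtain for any set function $f$
\[
\lambda\,\E[f(S);|S|=l]=\E[p(S)f(S);|S|=l]+\E\Big[\sum_{i\in S}F_if(S\setminus\{i\});|S|=l+1\Big].
\]
Take $f=1$ and sum over $l<k$. Then take $f=z(\cdot)$ and $l=k$. This gives
\begin{align*}
\lambda\,\prob(|S|\le k-1)&=\E[|S|;|S|\le k]-\E[p(S);|S|=k],\\
\lambda\,\E[z(S);|S|=k]&=\E[p(S)z(S);|S|=k]+\E\Big[\sum_{i\in S}z_i(k-p(S)+p_i);|S|=k+1\Big].
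\end{align*}
Since $y_i=\prob(|S|\le k-1)+\prob(i\in S,|S|=k)$, the sum of the two left sides is at least
$\lambda\sum_iz_iy_i$. Subtracting from $m=\E[|S|;|S|\le k]+k\,\prob(|S|>k)$ gives \eqref{eq:slack}.
The last claim follows by taking $z$ to be a unit vector.
\end{proof}

Now assume $k\le N-1$ and let $K=\{1,\dots,k+1\}$. Define
\begin{gather*}
\omega_i=F_i\prod_{l<i}p_l,\qquad Q=\prod_{l\in K}p_l,\qquad
A_j=\sum_{i\in K\setminus\{j\}}\omega_ia_{ij},\\
Y=\sum_{i\in K}\omega_iy_i,\qquad Z=\sum_{i\notin K}\omega_iy_i,\qquad D=m-\lambda(Y+Z).
\end{gather*}
Here $\omega_i$ is the probability that $i$ is the first seller outside $S$. Hence $\omega(K)=1-Q$
and $\omega(\I\setminus K)\le Q$. The next lemma is the source of the factor one half. Its proof
exchanges elements between two samples, a device familiar from injective proofs of log-concavity.

\begin{lemma}\label{lem:exchange}
For every $j\in\I$,
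\[
y_j-Y\le p_jA_j\qquad\text{and}\qquad-\partial_jY\le2A_j .
\]
If $j\notin K$, then $-\partial_jY=A_j$.
\end{lemma}

\begin{proof}
Let $L=K\setminus\{j\}$, so $|L|\ge k$. Put $\Pi=\prod_{l\in L}p_l$, and for $i\in L$ put
$\tilde\omega_i=F_i\prod_{l\in L,\,l<i}p_l$. We first show that
\begin{equation}\label{eq:swap}
\Pi\,y_j\le\sum_{i\in L}\tilde\omega_i\,p_i\,a_{ij}.
\end{equation}
Let $X=S\setminus\{j\}$, and let $X'$ be an independent copy of $S\cap L$. The left side is the
probability that $|X|\le k-1$ and $X'=L$. The right side is the probability that $|X|=k$, $X'\ne L$
and $\min(L\setminus X')\in X$. For each outcome $(X,L)$ of the first event, choose
$C\subseteq L\setminus X$ with $|C|=k-|X|\ge1$, and map the outcome to $(X\cup C,\,L\setminus C)$.
The image lies in the second event. It has the same probability, because we have only exchanged the
two indicators of each element of $C$. The map is injective, because the second component determines
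$C$. This proves \eqref{eq:swap}.

By \eqref{eq:basic} and $\omega(K)=1-Q$,
\[
y_j-Y=Qy_j+\sum_{i\in L}\omega_i(y_j-y_i)=p_jA_j+\Big(Qy_j-\sum_{i\in L}\omega_ip_ia_{ij}\Big).
\]
If $j\notin K$, then $Q=\Pi$ and $\omega_i=\tilde\omega_i$. If $j\in K$, then $Q=p_j\Pi$ and
$\omega_i\ge p_j\tilde\omega_i$. In both cases \eqref{eq:swap} shows that the bracket is at most
zero. This is the first inequality.

If $j\notin K$, the weights in $Y$ do not depend on $p_j$, so $-\partial_jY=A_j$. Now let $j\in K$,
and let all sums run over $i\in L$. We have $\omega_i=\tilde\omega_i$ for $i<j$ and
$\omega_i=p_j\tilde\omega_i$ for $i>j$. Also
$-\partial_j\omega_j=\prod_{l<j}p_l=\Pi+\sum_{i>j}\tilde\omega_i$, by telescoping. Hence, using
\eqref{eq:basic} and \eqref{eq:swap},
\[
-\partial_jY-A_j=\Pi y_j+\sum_{i>j}\tilde\omega_i(p_j-p_i)a_{ij}
\le\sum_{i<j}\omega_ip_ia_{ij}+\sum_{i>j}\omega_ia_{ij}\le A_j .\qedhere
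\]
\end{proof}

The last inequality controls the weight placed on sellers outside $K$.

\begin{lemma}\label{lem:tail}
Let $\varphi=\frac12\min\{\lambda,1\}$. Then $\lambda Z\le D+\varphi(1-Y)$. If $k=1$, then also
$\lambda Z\le\frac32D$.
\end{lemma}

\begin{proof}
Let $\zeta=\prod_{i\notin K}F_i$. Apply \eqref{eq:slack} with $z=\omega$ and keep only the outcomes
$S\supseteq K$:
\begin{equation}\label{eq:Dlow}
D\ge Q\Big[(1-\zeta)k+\zeta\Big(kQ+(1-Q)\,p(K)-\sum_{i\in K}\omega_ip_i\Big)\Big].
\end{equation}
Since $\lambda y_i\le m$, we have $\lambda Z\le Qm$. Conditioning on whether $S\subseteq K$ gives
\[
m\le(1-\zeta)k+\zeta\min\{k,p(K)\}\le(1-\zeta)k+\zeta\big(kQ+(1-Q)\,p(K)\big).
\]
As $p_i\le2\varphi$, it follows that
$\lambda Z-D\le Q\sum_{i\in K}\omega_ip_i\le2\varphi\,Q(1-Q)$. Each $y_i$ is at most $1-Q$, since
$S\supseteq K$ forces $|S\setminus\{i\}|\ge k$. So $Y\le(1-Q)^2$, and $1-Y\ge2Q(1-Q)$. This proves
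the first claim.

Let $k=1$. The inner bracket in \eqref{eq:Dlow} equals $Q+\omega_1p_2+\omega_2p_1$, which is at least
$p_2$. Keeping also the outcome $S=\{1\}$ in \eqref{eq:slack}, we get
\[
D\ge\zeta p_1^3F_2+p_1p_2(1-\zeta+\zeta p_2),\qquad
\lambda Z\le Qm=p_1p_2(1-\zeta+\zeta p_2+\zeta p_1F_2).
\]
Therefore $\frac32D-\lambda Z\ge\frac12\zeta p_1F_2\,(3p_1^2+p_2^2-2p_1p_2)\ge0$.
\end{proof}

\subsection{The contribution of one layer}
We return to the path $p(t)$. Let $\omega^\dagger$ be defined like $\omega$, but for the order
$2,1,3,\dots,N$. Every set $K$ contains both $1$ and $2$, so Lemmas~\ref{lem:exchange}
and~\ref{lem:tail} hold for $\omega^\dagger$ by relabelling. Their conclusions are affine in the
weights, so they also hold for
\[
\bar\omega=\tfrac12(\omega+\omega^\dagger).
\]
From now on $A_j,Y,Z,D$ are formed with $\bar\omega$. Define
\[
g_i=\lambda\bar\omega_i,\qquad D_k=m_k-\sum_{i\in\I}g_iy_{k,i}\ \ (k\le N),\qquad
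\Phi_k(t)=\int_0^t\sum_{i\le k+1}g_i\,y_{k,i}'\ \ (k<N).
\]
Lemma~\ref{lem:slack} gives $D_k\ge0$ for all $k\le N$.

\begin{lemma}\label{lem:layer}
For $1\le k<N$ and all $t\in[0,1]$, we have $D_k(t)+\Phi_k(t)\ge\rho_k$.
\end{lemma}

\begin{proof}
Note that $D_k=D$, and that $\Phi_k'=\lambda\sum_jF_j'A_j$ by \eqref{eq:basic}. It suffices to find a
Lipschitz function $U(t)$ with
\[
U(0)=\rho_k,\qquad U\le D,\qquad -U'\le\Phi_k'\ \text{ almost everywhere},
\]
since then $D+\Phi_k\ge U+\Phi_k\ge U(0)$. At $t=0$ all $p_i$ equal $1$, so $m=k$, $Y=0$ and
$\varphi=\frac12$.

\medskip\noindent\textit{Case $k\ge2$.} Let $2U=m-\lambda Y-\varphi(1-Y)$. Then $U(0)=\rho_k$, and
Lemma~\ref{lem:tail} gives $2U=D+\lambda Z-\varphi(1-Y)\le2D$. Differentiating along the path,
\[
-2U'=\sum_jF_j'\big[y_j-Y+(\lambda-\varphi)(-\partial_jY)\big]+\varphi'(1-Y).
\]
The last term is at most zero. Since $\varphi\le\lambda$ and $p_j\le2\varphi$,
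Lemma~\ref{lem:exchange} bounds the bracket by $p_jA_j+2(\lambda-\varphi)A_j\le2\lambda A_j$. Hence
$-U'\le\Phi_k'$.

\medskip\noindent\textit{Case $k=1$.} Let $U=\frac25(m-\lambda Y)=\frac25(D+\lambda Z)$. Then
$U(0)=\frac25$, and $U\le D$ by Lemma~\ref{lem:tail}. The derivative condition follows once we show,
for each $j$, that
\begin{equation}\label{eq:k1}
y_j-Y-\lambda\,\partial_jY\le\tfrac52\lambda A_j .
\end{equation}
For $j\ge3$, Lemma~\ref{lem:exchange} bounds the left side by $(p_j+\lambda)A_j\le2\lambda A_j$. By
symmetry it remains to treat $j=1$. With $s=p_1+p_2$ and $\zeta=\prod_{i\ge3}F_i$,
\[
y_1=\zeta F_2,\quad Y=\zeta F_1F_2\Big(1+\frac s2\Big),\quad A_1=\zeta F_2\frac{1+p_1}2,\quad
-\partial_1Y=\zeta F_2\frac{1+2p_1+p_2}2 .
\]
Thus \eqref{eq:k1} follows from $2p_1\le F_1s+\lambda(\frac32+\frac{p_1}2-p_2)$. Since $\lambda\ge s$,
the right side of this inequality is at least
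\[
s\Big(\frac52-\frac{p_1}2-p_2\Big)\ge s(2-p_2)=2p_1+p_2(2-s)\ge2p_1.\qedhere
\]
\end{proof}

\subsection{Proofs of the revenue bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each $g_i$ is $F_i$ times a non-increasing Lipschitz function that vanishes at $t=1$. Apply
Lemma~\ref{lem:dev} and sum over $i$. On the right, expand $x_i'=\sum_kd_ky_{k,i}'$, in which all
terms are non-negative. Keep only those with $i\le k+1\le N$, and use $v_i\ge v_{k+1}$. This gives
\[
\int_0^\infty\sum_i(g_ix_i)(\Psi(b))\,db\ \ge\ \sum_{k<N}d_k\int_0^{v_{k+1}}\Phi_k(\Psi(b))\,db .
\]
By definition, $\sum_kd_km_k=\sum_kd_kD_k+\sum_ig_ix_i$. So \eqref{eq:rev}, the inequality $D_k\ge0$
and Lemma~\ref{lem:layer} give
\[
R\ \ge\ \sum_{k<N}d_k\int_0^{v_{k+1}}(D_k+\Phi_k)(\Psi(b))\,db\ \ge\ \sum_{k<N}\rho_k\,d_kv_{k+1}.
\]
The two consequences follow from $\rho_k\ge\frac38k$ and $\rho_k\ge\frac k2-\frac14$.
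\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use backward induction on $i$. Bidding zero gives $u_N\ge v_N\theta_N=u_N^*$. For $i<N$, let
$\bar t$ be the largest point in the supports of $\tau_{i+1},\dots,\tau_N$, and let $j>i$ be a seller
whose support contains it. Put $\bar b=\beta(\bar t-)$. Since $\tau_j$ has no atoms and $j$ does not
overbid, we can approach $\bar t$ from below along points at which $\beta\le v_j$ and \eqref{eq:br}
is an equality for $j$. In the limit,
\[
\bar b\le v_j,\qquad u_j=(v_j-\bar b)\,x_j(\bar t),\qquad u_i\ge(v_i-\bar b)\,x_i(\bar t).
\]
Almost surely $S(\bar t)\subseteq\{1,\dots,i\}$. Hence $x_i(\bar t)\ge\theta_i$ and
$x_i(\bar t)\ge x_j(\bar t)$. Therefore
\[
u_i\ge(v_i-v_j)\theta_i+u_j\ge\sum_{k=i}^{j-1}(v_k-v_{k+1})\theta_k+u_j^*=u_i^* .
\]
Finally, $R=\sum_iv_i\theta_i-\Delta-\sum_iu_i$ and $R^*=\sum_iv_i\theta_i-\sum_iu_i^*$.
\end{proof}

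\begin{proof}[Proof of Corollary~\ref{cor:allpay}]
Equilibrium bids are at most $v_1\theta_1$, and \eqref{eq:br} holds with $v_ix_i-\beta$ on the left.
As in Lemma~\ref{lem:dev}, $\int_0^1(v_ix_i-\beta)g_i'\,dt\ge0$. Equivalently,
$\int_0^\infty g_i(\Psi(b))\,db\ge v_i\int_0^1g_ix_i'\,dt$. Since $\sum_ig_i\le\lambda$,
\[
R=\int_0^\infty\lambda(\Psi(b))\,db\ge\sum_{k<N}d_kv_{k+1}\Phi_k(1).
\]
As $D_k(1)=0$, Lemma~\ref{lem:layer} gives $\Phi_k(1)\ge\rho_k$. For the upper bound, repeat the
previous proof with $u_j=v_jx_j(\bar t)-\bar b$ and $u_i\ge v_ix_i(\bar t)-\bar b$.
\end{proof}

\section{Proofs related to Section~\ref{sec:tight}}\label{app:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
\textbf{Part (i).} Take two sellers and $\theta=(1,q)$ with $0<q<1$. Let $T=(1-q)v_2$, and define
the bid distributions on $[0,T]$ by
\begin{equation}\label{eq:two}
q+(1-q)\prob(B_1\le b)=\frac{qv_2}{v_2-b},\qquad q+(1-q)\prob(B_2\le b)=\frac{v_1-T}{v_1-b}.
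\end{equation}
Seller 1 obtains $v_1-T$ on $(0,T]$, seller 2 obtains $qv_2$ on $[0,T]$, and no other bid does
better. So this is an equilibrium. If $v_1=v_2$, then $R=(1+q)v_2-2qv_2=R^*$.

\medskip\noindent\textbf{Part (ii).} Fix $n\ge2$ and a small $\varepsilon>0$. Take $N=n+1$ and
\begin{gather*}
\theta_1=\dots=\theta_{n-1}=1,\qquad\theta_n=1-\varepsilon^2,\qquad
\theta_{n+1}=1-\varepsilon^2-\varepsilon,\\
v_1=\dots=v_n=V=\varepsilon^{-2},\qquad
v_{n+1}=\frac{\theta_{n+1}}{\varepsilon n/(n-1)+\varepsilon^2}.
\end{gather*}
Seller $n+1$ bids $0$. Each other seller draws $p$ uniformly from $[0,1]$ and bids
$b(p)=(1-p^{n-1})/(1-\varepsilon^2p^{n-1})$, which decreases from $1$ to $0$. Such a seller obtains
$(V-b(p))(1-\varepsilon^2p^{n-1})=V-1$ from every bid in $(0,1]$, and no more elsewhere.

If seller $n+1$ bids $b(p)$, its expected weight rises by at most
\[
\varepsilon(1-p^n)+\varepsilon^2(1-p^{n-1})
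\le\Big(\frac{\varepsilon n}{n-1}+\varepsilon^2\Big)(1-p^{n-1}),
\]
while it pays at least $\theta_{n+1}(1-p^{n-1})$. By the choice of $v_{n+1}$ it does not gain, and
bids above $1$ are worse than $1$. So this is an equilibrium. Its revenue is
$R=V(n-\varepsilon^2)-n(V-1)=n-1$. As $\varepsilon\to0$, we have
$R^*=n-1+n\varepsilon v_{n+1}\to2(n-1)$, while $P_1\le2$. Now let $n\to\infty$ along a diagonal
sequence.

\medskip\noindent\textbf{Part (iii).} Take
$\theta=(1,\ 1-\varepsilon^2,\ 1-\varepsilon^2-\varepsilon)$, $v_1=v_2=V=\varepsilon^{-2}$ and
$v_3=3/(4\varepsilon)$. Then $R^*=5/2$. Sellers 1 and 2 will again bid $b(p)$, with $p$ uniform and
$b$ decreasing. Let $z(p)$ be the probability that seller 3 bids above $b(p)$. At the bid $b(p)>0$,
the expected weights of seller 3 and of a strong seller are, respectively,
\[
x(p)=1-\varepsilon^2(2p-p^2)-\varepsilon p^2\qquad\text{and}\qquad
1-\varepsilon^2p-z(p)\big(\varepsilon p+\varepsilon^2(1-p)\big).
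\]
Define
\[
\hat b(p)=v_3\Big(1-\frac{\theta_3}{x(p)}\Big),\quad \psi(p)=(V-\hat b(p))(1-\varepsilon^2p),\quad
L(p)=(V-\hat b(p))\big(\varepsilon p+\varepsilon^2(1-p)\big).
\]
As $\varepsilon\to0$, we have $\hat b\to\frac34(1-p^2)$, $\psi-V\to-p-\frac34(1-p^2)$ and
$\varepsilon L\to p$, all in $C^2[0,1]$. So for small $\varepsilon$ the function $\psi$ is strictly
convex, and its minimizer $s$ tends to $2/3$. Put $u=\psi(s)$ and
\[
(b,z)=\Big(V-\frac u{1-\varepsilon^2p},\ 0\Big)\ \text{ on }[0,s],\qquad
(b,z)=\Big(\hat b,\ \frac{\psi-u}{L}\Big)\ \text{ on }[s,1].
\]
The function $b$ is continuous and strictly decreasing, with $b(1)=0$. On $(s,1]$, convexity gives
$\psi'/(\psi-u)\ge1/(1-s)=3+o(1)$, while $L'/L\le3/2+o(1)$. So $z$ is increasing there. Also
$z(1)=O(\varepsilon)$. Thus $z$ defines a bid distribution for seller 3, with the remaining mass
$1-z(1)$ placed at $0$.

By construction, a strong seller obtains $u$ at every bid in $(0,b(0)]$ and no more elsewhere.
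Seller 3 obtains $v_3\theta_3$ on $[0,b(s)]$. It obtains no more at higher bids, because $u\le\psi$
implies $b\ge\hat b$. So this is an equilibrium. The bids stay bounded, all weights tend to $1$, and
the payment of seller 3 tends to $0$. Hence
\[
R\to2\int_0^{2/3}\Big(\frac{13}{12}-p\Big)dp+2\int_{2/3}^1\frac34(1-p^2)\,dp=\frac{31}{27},
\qquad \frac R{R^*}\to\frac{62}{135}.
\]
No seller overbids in any of the three constructions, provided $\varepsilon$ is small.
\end{proof}

\section{Proofs related to Section~\ref{sec:cascade}}\label{app:cascade}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Existence follows from Lemma~\ref{lem:exist}. Fix any equilibrium without overbidding.

\medskip\noindent\textit{Step 1: sellers $1,\dots,M$ bid at least $r$.}
Bidding just above $r$ shows that $u_i\ge(v_i-r)\theta_M>0$ for $i\le M$. If $N=M$, then $r=0$ and
there is nothing more to prove. Otherwise, in the notation of Appendix~\ref{app:ties}, let $t_0$ be
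the smallest point in the supports of $\tau_1,\dots,\tau_{M+1}$. A seller $i\le M+1$ whose support
contains it has $x_i(t_0)=0$, so $u_i=0$ by \eqref{eq:br} and continuity. Thus $u_{M+1}=0$. A bid in
$(v_{M+2},r)$ must therefore never win a position for seller $M+1$. This forces $B_i\ge r$ almost
surely for all $i\le M$.

From now on we consider only these $M$ sellers. Let $C_i\subset[r,v_i)$ be the support of $B_i$, let
$\ell_i=\min C_i$, and let $\ell_0=\max\bigcup_iC_i$.

\medskip\noindent\textit{Step 2: atoms and overlap.}
Suppose $i$ has an atom at $b>r$. Then, for small $\varepsilon$, no rival $j$ bids in
$(b-\varepsilon,b]$. If $v_j>b$, this is because a bid just above $b$ does strictly better. If
$v_j\le b$, it is because $u_j>0$. So $i$ gains by lowering its bid, a contradiction. Likewise two
sellers cannot both have an atom at $r$, since either would gain by bidding slightly more. In
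particular $\ell_0>r$.

For $b\ge r$ define the continuous functions
\[
G_i(b)=q+(1-q)\prob(B_i\le b),\qquad H=\prod_{i\le M}G_i,\qquad
\pi_i(b)=(v_i-b)\frac{H(b)}{G_i(b)} .
\]
For $b>r$, the payoff of $i$ from bidding $b$ is $\pi_i(b)$. At $b=r$ it is at most $\pi_i(r)$. Hence
$\pi_i\le u_i$ on $[r,\infty)$, with equality on $C_i$.

Every $b\in(r,\ell_0)$ lies in at least two supports. Otherwise some open interval around $b$ meets
no support except possibly one, say $C_i$. On it $\pi_i$ is strictly decreasing and $i$ has no atom,
so it misses $C_i$ as well. Extend the interval upwards until it first reaches some $C_j$. Then
$\pi_j$ decreases strictly to $u_j$ along it, contradicting $\pi_j\le u_j$.

\medskip\noindent\textit{Step 3: convexity.}
Consider an interval in $[r,\ell_0]$ that is cut by finitely many points into open pieces, on each of
which the active set $J=\{i:b\in C_i\}$ is constant. We claim that $W=1/H$ is strictly convex on it.

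On a piece, $\ln H-\ln G_i=\ln u_i-\ln(v_i-b)$ for $i\in J$, and the other $G_i$ are constant.
Summing over $J$ shows that $H$ is smooth there, and that
\begin{equation}\label{eq:piece}
\sigma:=(\ln H)'=\frac{\sum_{i\in J}w_i}{|J|-1}>0,\qquad(\ln G_i)'=\sigma-w_i\ge0\quad(i\in J).
\end{equation}
Since $w_i'=w_i^2$ and the $w_i$ are distinct,
\[
\frac{W''}W=\sigma^2-\sigma'=\frac1{|J|-1}\sum_{i\in J}w_i(\sigma-w_i)>0 .
\]
As $W'=-\sigma W$, it remains to show that $\sigma_+\le\sigma_-$ at each cut point, where the signs
denote the right and left sides. If some $i$ lies in $J_-\setminus J_+$, then $\pi_i$ has a maximum at
the cut point, so $\sigma_+\le w_i\le\sigma_-$. Otherwise $J_-\subseteq J_+$, and \eqref{eq:piece}
gives
\[
(|J_+|-1)\sigma_+=(|J_-|-1)\sigma_-+\sum_{i\in J_+\setminus J_-}w_i
\le(|J_-|-1)\sigma_-+(|J_+|-|J_-|)\sigma_+ .
\]
Again $\sigma_+\le\sigma_-$.

\medskip\noindent\textit{Step 4: the supports are intervals.}
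Suppose not. Let $i$ be the smallest index for which $C_i$ has a gap $(c,c')$, with $c,c'\in C_i$.
Suppose some $j>i$ has a point $b\in C_j\cap(c,c')$. On $[c,b]$ the ratio
\[
\frac{\pi_i(z)}{\pi_j(z)}=\frac{v_i-z}{v_j-z}\cdot\frac{G_j(z)}{G_i(z)}
\]
is strictly increasing, because $G_i$ is constant. But it is at least $u_i/u_j$ at $c$ and at most
$u_i/u_j$ at $b$, a contradiction. So only sellers $j<i$ are active in the gap. Their supports are
intervals, and Step 3 shows that $W$ is strictly convex on $[c,c']$. However, $\pi_i\le u_i$ says that
$W$ lies above the affine function $(v_i-b)/(u_iG_i(c))$ there, with equality at both ends. This is
impossible. Hence all supports are intervals, and Step 3 applies to the whole of $[r,\ell_0]$.

\medskip\noindent\textit{Step 5: the formula.}
Let $c=\max C_i$, and let $b\in(c,\ell_0)$ be a point of smoothness with $b<v_i$. We have
$W(b)\ge(v_i-b)/u_i$, and equality holds at $c$. By convexity $W'(b)\ge-1/u_i$, so
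$\sigma(b)\le1/(u_iW(b))\le w_i(b)$. Together with \eqref{eq:piece}, this shows that
$(\ln G_i)'=(\sigma-w_i)^+$ at all but finitely many points of $(\ell_i,\ell_0)$. Integration gives
\eqref{eq:cdf}, and summation gives
\begin{equation}\label{eq:sum}
\sigma(b)=\sum_{i:\,\ell_i<b}\big(\sigma(b)-w_i(b)\big)^+ .
\end{equation}

Let $i<j$, and suppose $j$ has no atom, so that $G_j(\ell_j)=q$. If $\ell_i\le\ell_j$, then
\eqref{eq:cdf} and $v_i>v_j$ give $G_i(\ell_j)<q$, which is impossible. So $\ell_i>\ell_j\ge r$. Since
at most one seller has an atom, and it lies at $r$, that seller can only be $M$. It follows that
$\ell_0>\ell_1>\dots>\ell_{M-1}$. By Step 2 at least two supports reach $r$, so
$\ell_{M-1}=\ell_M=r$. On $(\ell_a,\ell_{a-1})$, equation \eqref{eq:sum} is now \eqref{eq:sigma}, and
$\sigma=\sigma_a$.

\medskip\noindent\textit{Step 6: uniqueness.}
Set $\sigma=0$ above $\ell_0$. For $1\le i<M$,
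\begin{equation}\label{eq:mass}
\int_{\ell_i}^\infty(\sigma-w_i)^+\,db=\ln(1/q).
\end{equation}
Consider a second equilibrium without overbidding, with thresholds $\tilde\ell_i$ and function
$\tilde\sigma$. If $\tilde\ell_0=\ell_0$, then \eqref{eq:mass} and $\sigma_i>w_i$ give
$\tilde\ell_i=\ell_i$ successively for all $i$, so the strategies agree.

Otherwise we may assume $\tilde\ell_0>\ell_0$. Since $\tilde\ell_{M-1}=\ell_{M-1}$, there is a
smallest $i\ge1$ with $\tilde\ell_i\le\ell_i$, and $i<M$. We have $\tilde\ell_a>\ell_a$ for $a<i$,
and $\sigma_a$ increases with $a$. Hence $\tilde\sigma\ge\sigma$ almost everywhere on
$(\ell_i,\infty)$. On $(\ell_{i-1},\tilde\ell_{i-1})$ we even have
$\tilde\sigma=\sigma_i>\max\{\sigma,w_i\}$. So the integral in \eqref{eq:mass} is strictly larger for
the second equilibrium, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smallq}]
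Sellers $M-1$ and $M$ both have positive density just above $r$. So the ranking is inefficient with
positive probability, and Theorem~\ref{thm:upper} gives $R<R^*$.

Let $\Theta=\sum_{k\le M}q^{k-1}$. For $b>r$, the positions held by bids above $b$ have expected total
weight $(1-H(b))/(1-q)$. Therefore
\[
R=r\Theta+\frac1{1-q}\int_r^\infty(1-H)\,db,\qquad
R^*=r\Theta+\sum_{k<M}k(1-q)q^{k-1}(v_{k+1}-r)\le r\Theta+\frac{v_2-r}{1-q}.
\]
Since $G_1(\ell_2)=q$, we have $u_2=\pi_2(\ell_2)\le q(v_2-r)$. So $H(b)\le q(v_2-r)/(v_2-b)$ for
$r\le b<v_2$, and
\[
\int_r^\infty(1-H)\,db\ge(v_2-r)\int_0^{1-q}\Big(1-\frac q{1-z}\Big)dz=(v_2-r)\,\kappa(q).
\]
As $\kappa(q)\le1$, this proves $R\ge\kappa(q)R^*$. For the other bound, take \eqref{eq:two} with
$v_2=1$ and $v_1\to\infty$. Then $H(b)\to q/(1-b)$ on $[0,1-q]$, so $R\to\kappa(q)/(1-q)$, while
$R^*=1-q$.
\end{proof}

\end{document}
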